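# Computing the Robust Optimal Bias Span: A Closed Form and a Sharp Hardness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Roch, Atia and Wang (2025) reduce robust average reward optimization to a discounted problem. Their discount factor is set by the robust optimal bias span $\mathcal H$, and they assume that $\mathcal H$, or an upper bound on it, is known. We ask whether a useful bound can be computed, even when the model and the policy are given. **Contamination:** $\mathcal H$ has a closed form, computable in cubic time. **Total variation:** Suppose each state leads to at most $\Delta$ other states, and the bound is compared with the span of a ball whose radius is $K$ times larger. For $K=\Delta$, a bound with polynomial loss can be computed in cubic time. For every $K<\Delta$, even nearly exponential loss is NP-hard to achieve. The largest radius at which the unichain assumption holds likewise has approximation threshold exactly $\Delta$. **Divergence balls:** For $\chi^2$ and Kullback–Leibler balls, no constant $K$ suffices, even when $\Delta=2$.

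## 1. Introduction

Robust reinforcement learning (RL) optimizes a policy against the worst transition kernel in an uncertainty set (Iyengar, 2005). Under the average reward criterion, its guarantees often involve properties of every kernel in that set. All kernels may be required to be unichain, and rates may depend on their largest mixing time or largest bias span.

The reduction of Roch et al. (2025) takes one such quantity as an input. It solves a robust discounted problem with
$$\gamma=1-\frac{\epsilon}{\mathcal H},\qquad \mathcal H=\max_{\mathsf Q\in\mathcal P}\mathbf{Sp}(h^{\pi^*}_{\mathsf Q}).$$
Their Remark 3.3 assumes that $\mathcal H$ is known and notes that any upper bound may replace it. Their Section 10 gives bounds under extra mixing conditions on the whole set. A loose bound is costly, since it enters their sample complexity quadratically.

Robust dynamic programming does not evaluate this maximum. The bias is defined relative to the gain, which changes with the kernel, so the objective does not separate over states. To our knowledge, the complexity of this maximization has not been studied. We determine it for the standard uncertainty sets, allowing an algorithm some slack in the radius. Our contributions are as follows.

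**A closed form for the span:** We compute $\mathcal H$ exactly when the uncertainty set consists of all kernels above a given substochastic matrix. This includes the contamination model. It also gives efficient bounds for total variation (TV) balls, with radius slack equal to the branching number $\Delta$.

**A matching hardness threshold:** For TV balls, any slack below $\Delta$ makes the problem NP-hard, even with a loss of $2^{S^{1-\alpha}}$ on $S$ states. The result extends to the worst-case mixing time and to the unichain assumption. In particular, it is NP-hard to tell whether that assumption already fails at radius $0.001$ or still holds at radius $0.499$. The classical hardness theorem of Tsitsiklis (2007) has no such gap.

**Hardness at every constant slack for divergence balls:** For $\chi^2$ and Kullback–Leibler (KL) balls, the problem remains hard with polynomially large slack, even when every random transition is a fair coin toss.

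## 2. Preliminaries and Problem Formulation

**Average reward MDPs.** Fix a deterministic policy. It induces a reward vector $r\in[0,1]^S$ and a nominal kernel $\mathsf P$ on $S\ge2$ states. A kernel $\mathsf Q$ is *unichain* if it has one recurrent class. Equivalently, all solutions of $\mathsf Qh=h$ are constant. Its gain $g$ and bias $h_{\mathsf Q}$ then satisfy
$$(I-\mathsf Q)h_{\mathsf Q}=r-g\mathbf 1, \tag{1}$$
which determines $h_{\mathsf Q}$ up to an additive constant.

We write $\mathbf{Sp}(h)=\max h-\min h$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The mixing time $t_{\rm mix}(\mathsf Q)$ is the least $T$ for which every row of $\mathsf Q^T$ is within TV distance $1/4$ of the stationary distribution. We say that $\mathsf P$ has *branching at most $\Delta$* if each row has at most $\Delta$ positive off-diagonal entries.

**Robust MDPs.** For $D\in\{\mathrm{TV},\chi^2,\mathrm{KL}\}$, the ball of radius $R$ is
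$$\mathcal P(R)=\{\mathsf Q: D(\mathsf Q(s,\cdot)\,\|\,\mathsf P(s,\cdot))\le R\ \text{ for all } s\}.$$
The $R$-contamination set consists of the kernels $(1-R)\mathsf P+RM$, where $M$ is any stochastic matrix. For a fixed policy, the standing assumption of Roch et al. is the following.

**Assumption 2.1.** The set $\mathcal P$ is compact, and each of its kernels is unichain.

**Definition 2.2.** Under Assumption 2.1, let $\mathcal H(\mathcal P)=\max_{\mathsf Q\in\mathcal P}\mathbf{Sp}(h_{\mathsf Q})$. If some kernel is not unichain, set $\mathcal H(\mathcal P)=\infty$. Write $\mathcal H(R)=\mathcal H(\mathcal P(R))$.

For a robust optimal policy, this is the robust optimal bias span. Our algorithms apply to any given deterministic policy. Our hard instances have a single action, so their difficulty does not come from finding the policy.

**Definition 2.3.** For $K,\Lambda\ge1$, a *$(K,\Lambda)$-bound* at radius $R$ is a value $\widehat{\mathcal H}$ with
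$$\mathcal H(R)\le\widehat{\mathcal H}\le\Lambda\,\mathcal H(KR).$$
We call $K$ the *slack* and $\Lambda$ the *loss*.

The left inequality makes $\widehat{\mathcal H}$ valid in the reduction. The right inequality says that it is large only when a somewhat larger ball contains a kernel that justifies it. All inputs are rational.

## 3. Efficient Computation of the Robust Bias Span

Let $B$ be a nonnegative matrix whose row deficits $d=(I-B)\mathbf 1$ are all positive. We call $B$ a *floor*, and write $\mathcal P_B$ for the set of kernels $\mathsf Q\ge B$. Define
$$G=(I-B)^{-1},\qquad \mu_s=\frac{G(s,\cdot)}{(G\mathbf 1)(s)},\qquad \bar r(s)=\mu_s r,$$
$$\omega(s,y)=\sum_z d(z)\min\{\mu_s(z),\mu_y(z)\}.$$
Thus $\mu_s$ is the normalized occupancy of a chain that starts at $s$, moves according to $B$, and is killed at $z$ with probability $d(z)$. Put
$$\Phi(B)=\max_{s,y}\frac{\bar r(s)-\bar r(y)}{\omega(s,y)}, \tag{2}$$
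with $\Phi(B)=\infty$ if some $\omega(s,y)$ vanishes.

**Theorem 3.1.** *(Closed form) For every floor $B$, we have $\mathcal H(\mathcal P_B)=\Phi(B)$. This value is computable in $O(S^3)$ arithmetic operations.*

The maximizing kernel uses only two restart states, $s$ and $y$. Each state sends its free mass to whichever of the two gives it the larger occupancy.

**Corollary 3.2.** *Let $0<R<1$, and let $V$ and $\mu_s$ be the nominal value function and normalized occupancy at discount factor $1-R$. Under Assumption 2.1, the $R$-contamination set has*
$$\mathcal H=\max_{s,y}\frac{V(s)-V(y)}{1-\mathrm{TV}(\mu_s,\mu_y)},$$
*and its robust gain is $R\min_sV(s)$.*

A nominal discounted optimal policy is therefore robust optimal for this model. Both that policy and its span can be computed in polynomial time.

**Remark 3.3.** Take a deterministic cycle of even length $S$, with reward $1$ at one state and $0$ elsewhere. Its TV ball equals its contamination set. Using the rewarded state and its opposite in Corollary 3.2 gives $\mathcal H\ge\frac12(1-R)^{-S/2}$. Yet $V$ solves the robust average reward Bellman equation and has span below $1$. Solving that equation therefore does not estimate $\mathcal H$.

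For a general TV ball, we compare the ball with two floors.

**Algorithm 1** Floor bounds for a TV ball

1. **Input:** $\mathsf P$ with branching at most $\Delta\ge1$, reward $r$, and radius $R\in(0,1]$.
2. For $y\ne s$, set $B_1(s,y)=B_2(s,y)=(\mathsf P(s,y)-R)_+$.
3. Set $e_s=\sum_{y\ne s}\min\{\mathsf P(s,y),R\}$.
4. Set $B_1(s,s)=(\mathsf P(s,s)-R)_+$ and $B_2(s,s)=(\mathsf P(s,s)-\Delta R+e_s)_+$.
5. **Output:** $\widehat{\mathcal H}_1=\Phi(B_1)$ and $\widehat{\mathcal H}_2=(9S/R)\,\Phi(B_2)$.

**Theorem 3.4.** *For TV balls, $\widehat{\mathcal H}_1$ is a $(\Delta+1,\,1)$-bound and $\widehat{\mathcal H}_2$ is a $(\Delta,\,9S/R)$-bound.*

**Remark 3.5.** The first bound can also be obtained from samples. Draw $\lceil\log(2S(\Delta+1)/\delta)/(2\eta^2)\rceil$ successors of each state. By Hoeffding's inequality, with probability at least $1-\delta$ the empirical kernel $\hat{\mathsf P}$ is entrywise within $\eta$ of $\mathsf P$. The floor $B=(\hat{\mathsf P}-R-\eta)_+$ then lies below $B_1$ and has deficits at most $(\Delta+1)(R+2\eta)$. Hence
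$$\mathcal H(R)\le\Phi(B)\le\mathcal H\big((\Delta+1)(R+2\eta)\big).$$
The sample size does not depend on $\mathcal H$.

## 4. A Sharp Hardness Threshold for Total Variation

Algorithm 1 effectively grants the adversary its whole budget on each outgoing edge separately. Unless $\mathrm P=\mathrm{NP}$, no efficient method improves on the resulting slack.

**Theorem 4.1.** *Fix an integer $\Delta\ge2$, a number $\alpha\in(0,1)$, and radii*
$$0<R_-\le R_+<\min\{\Delta R_-,\,1/2\}.$$
*For TV balls around kernels of branching at most $\Delta$, it is NP-hard to distinguish between:*

- *(Large) $\mathcal H(R_-)\ge 2^{S^{1-\alpha}}$;*
- *(Small) $\mathcal H(R_+)\le S^\alpha$, and $t_{\rm mix}(\mathsf Q)\le S^\alpha$ for every $\mathsf Q\in\mathcal P(R_+)$.*

*This holds with one action and rewards in $\{0,1\}$. In both cases, every kernel in $\mathcal P(R_+)$ is irreducible and aperiodic.*

Since $\mathbf{Sp}(h_{\mathsf Q})\le2t_{\rm mix}(\mathsf Q)$, the worst-case mixing time is equally hard. Applying the theorem with $\alpha/2$ gives the converse to Theorem 3.4.

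**Corollary 4.2.** *Fix $1\le K<\Delta$, $0<R<1/(2K)$ and $\alpha\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes a $(K,2^{S^{1-\alpha}})$-bound at radius $R$ for all kernels of branching at most $\Delta$.*

The same threshold governs Assumption 2.1. Let $R^*$ be the least TV radius at which it fails.

**Corollary 4.3.** *For each $\Delta\ge2$, one can compute in polynomial time a number $\theta^*$ with $\theta^*\le R^*\le\Delta\theta^*$. It is NP-hard to distinguish $R^*\le1/(2\Delta)$ from $R^*\ge1/2$. Hence no approximation factor below $\Delta$ is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$.*

If a set has nominal mass $1-\rho$, the least cost of confining a row to it is $\rho$ in TV, $\rho/(1-\rho)$ in $\chi^2$, and $-\log(1-\rho)$ in KL. For the latter two balls it is therefore NP-hard to distinguish an arbitrarily small constant critical radius from one of at least $1$ and $\log2$, respectively.

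These results rest on a combinatorial gap theorem. A *$k$-gate* on a finite vertex set $\mathcal J$ is a tuple $(F;F_1,\dots,F_k)$ of vertices, with *head* $F$ and *outputs* $F_i$. Repetitions are allowed. A *selector* chooses one output of each gate. It defines a directed graph with an edge from each gate's head to its chosen output.

**Theorem 4.4.** *For every $k\ge2$ there are a constant $L$ and a polynomial-time map from 3-CNF formulas $\varphi$ to systems of $k$-gates, with marked vertices $\bot$ and $\top$, such that:*

1. *If $\varphi$ is satisfiable, there is a $\{0,1\}$-coloring in which $\bot$ has color $0$, $\top$ has color $1$, and each gate has at most one index $i$ for which $F_i$ and $F$ differ in color.*
2. *If $\varphi$ is unsatisfiable, then for every selector, any two vertices can reach a common vertex within $L$ steps.*
3. *The tuple $(F;F',F,\dots,F)$ is a gate for all vertices $F,F'$.*

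In the first case, deleting one output per gate splits the system. In the second, deleting all but one output per gate never does. The ratio between one output and all $k$ outputs produces the threshold $\Delta=k$.

**Remark 4.5.** Theorem 4.4 also has a consequence for undirected graphs. Replace each vertex by a large clique, of size at least $2k$. For each gate, join a private vertex of the head's clique to a private vertex of each output's clique. In case 1, the graph has a cut in which every vertex has at most one neighbor across. In case 2, it has no cut in which every vertex has at most $k-1$ neighbors across. Such a cut could not split a clique, so it would give a selector preserving both sides. Distinguishing these two kinds of graphs is therefore NP-hard for every $k$.

## 5. Hardness for $\chi^2$ and KL Uncertainty Sets

For divergence balls, bounded branching does not lead to a tractable slack.

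**Theorem 5.1.** *Fix $0<R_+<1$ for $\chi^2$ balls, or $0<R_+<\log2$ for KL balls. It is NP-hard to distinguish*
$$\mathcal H(S^{-1/4})\ge2^{S^{1/5}}\qquad\text{from}\qquad\mathcal H(R_+)\le S.$$
*This holds with one action, rewards in $\{0,1\}$, and nominal probabilities in $\{0,\frac12,1\}$. Every kernel in $\mathcal P(R_+)$ is irreducible and has the same support as $\mathsf P$.*

In particular, computing a $(K,2^{S^{1/6}})$-bound is NP-hard for all constants $K$ and $R$ with $KR$ in the stated range.

The proof lets a weak adversary control the majority of many coin tosses. The same device fails for TV. There the adversary can leave the nominal support and stall inside any long gadget, as in Remark 3.3.

## 6. Related Work

### 6.1. Comparison with Prior Art

The closest hardness result is due to Tsitsiklis (2007), who showed that checking the unichain condition of an MDP is NP-hard. His reduction uses freely designed action sets, and our Theorem 5.1 adapts its two-hub structure. Theorem 4.1 needs a different construction. All rows share one radius, and the adversary in the small case is almost $\Delta$ times stronger than the adversary in the large case.

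Yang et al. (2026) obtain minimax rates for TV balls in terms of the span of a robust Bellman solution, which is at most $\mathcal H$. They also remove the need to know that span. Our hardness results do not apply to their smaller parameter, and they do not imply that robust average reward MDPs are hard to solve. They do apply to the unichain assumption, which that work retains.

Chen et al. (2025) and Xu et al. (2025) restrict the radius to obtain mixing or contraction throughout the uncertainty set. Corollary 4.3 limits how close any efficiently checkable condition of this kind can come to the critical radius. Lu et al. (2026) need no chain assumption for TV balls, and use support-preserving radii for divergence balls. Theorem 5.1 shows that $\mathcal H$ remains hard when supports are preserved.

### 6.2. Other Related Work

**Markov chain perturbation.** Courtois and Semal (1984) used the normalized rows of $(I-B)^{-1}$ to bound stationary distributions above a floor. Thiede et al. (2015) proved sharp entrywise perturbation bounds in the same setting. Theorem 3.1 combines those rows with a Dobrushin-type overlap argument to find the exact maximal bias span.

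**Other sources of hardness.** Robust MDPs can become hard without rectangularity (Wiesemann et al., 2013; Li, 2025), whereas all our sets are rectangular. Tuynman et al. (2024) show that estimating the nominal bias span is statistically hard. The obstacle studied here is computational and persists when the model is known.

**Cuts and promise problems.** Exact versions of the cut problem in Remark 4.5 are known to be NP-hard (Chvátal, 1984; Gomes and Sau, 2021). Our Lemma 10.3 is a variant of the combinatorial gap theorem of Barto and Kozik (2022), and we give a short direct proof. Playing small sets against a bound on disjoint sets follows Brandts et al. (2021). Lemma 10.1 resembles the minimal-block argument of Nisan (1991). The step that handles arbitrary starting vertices, rather than two prescribed ones, is Lemma 10.2.

## 7. Conclusion

The robust optimal bias span can be computed exactly under contamination. Under total variation, efficient bounds become possible exactly when the radius slack reaches the branching number. Under $\chi^2$ and KL divergence, no constant slack suffices. We have not determined whether the loss $9S/R$ at slack $\Delta$ can be removed. Our hardness theorems also leave out radii beyond $1/2$ for TV, $1$ for $\chi^2$, and $\log2$ for KL.

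# Appendix

## 8. Proof of Theorem 3.1

Every $\mathsf Q\in\mathcal P_B$ has the form $B+\mathrm{diag}(d)M$ with $M$ stochastic. We have $G(I-B)=I$ and $Gd=\mathbf 1$. Therefore, for every vector $h$ and every state $s$,
$$\mu_s(I-\mathsf Q)h=\sum_z\mu_s(z)\,d(z)\,\big(h(s)-(Mh)(z)\big). \tag{3}$$

**Lemma 8.1.** *Let $\mathsf Q\in\mathcal P_B$ and $f=(I-\mathsf Q)h$. If $s$ maximizes $h$ and $y$ minimizes it, then*
$$\mu_sf\ge0\ge\mu_yf,\qquad \mu_sf-\mu_yf\ge\omega(s,y)\,\mathbf{Sp}(h).$$

*Proof.* The numbers $h(s)-(Mh)(z)$ and $(Mh)(z)-h(y)$ are nonnegative and sum to $\mathbf{Sp}(h)$. The signs follow from (3). For the last inequality, subtract (3) at $y$ from (3) at $s$, and lower both weights to $\min\{\mu_s(z),\mu_y(z)\}$. □

*Proof of Theorem 3.1.* Suppose first that $\omega(s,y)=0$ for some pair. The supports of $\mu_s$ and $\mu_y$ are then disjoint, and each is closed under $B$. Send the free mass of the first support to $s$, and all other free mass to $y$. The resulting kernel has two disjoint closed sets, so both sides of the theorem are infinite.

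Now suppose that $\omega$ is positive. Lemma 8.1 with $f=0$ shows that every kernel in $\mathcal P_B$ is unichain. With $h=h_{\mathsf Q}$ and (1), it gives $\mathbf{Sp}(h_{\mathsf Q})\le\Phi(B)$.

For the reverse inequality, let $(s,y)$ attain (2). Let $M$ send $z$ to $s$ when $\mu_s(z)\ge\mu_y(z)$, and to $y$ otherwise. In (3) at $s$, only states with $\mu_s(z)<\mu_y(z)$ contribute. In (3) at $y$, only the remaining states contribute. Subtracting gives
$$\bar r(s)-\bar r(y)=\omega(s,y)\big(h_{\mathsf Q}(s)-h_{\mathsf Q}(y)\big).$$
Thus $\mathbf{Sp}(h_{\mathsf Q})\ge\Phi(B)$. Evaluating (2) takes one matrix inversion and $S^2$ sums of length $S$. □

*Proof of Corollary 3.2.* Take $B=(1-R)\mathsf P$. Then $d=R\mathbf 1$ and $\bar r=RV$, which gives the formula for $\mathcal H$. By Lemma 8.1, every kernel has $g\ge\min_y\bar r(y)$. By (3), sending all free mass to a minimizer of $\bar r$ attains equality. □

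## 9. Proof of Theorem 3.4

If $\mathsf P,\mathsf Q\ge B$, their rows at $s$ are within TV distance $d(s)$.

### 9.1. The first bound

Every $\mathsf Q\in\mathcal P(R)$ satisfies $\mathsf Q\ge B_1$. The deficit of $B_1$ at $s$ is $\sum_y\min\{\mathsf P(s,y),R\}$, which lies in $[R,(\Delta+1)R]$. Hence
$$\mathcal P(R)\subseteq\mathcal P_{B_1}\subseteq\mathcal P((\Delta+1)R),$$
and Theorem 3.1 applies.

### 9.2. The second bound

Write $B=B_2$ and $\Phi=\Phi(B)$. We have $B\le\mathsf P$, and
$$d(s)=\min\{e_s+\mathsf P(s,s),\,\Delta R\}\in[R,\Delta R].$$
Thus $\Phi\le\mathcal H(\Delta R)$. It remains to prove $\mathcal H(R)\le(9S/R)\Phi$, and we may assume $\Phi<\infty$.

**Lemma 9.1.** *For every $\mathsf Q\in\mathcal P(R)$ there is $\beta\in[\frac12,1]^S$ such that $\mathsf Q'=I+\mathrm{diag}(\beta)(\mathsf Q-I)$ belongs to $\mathcal P_B$.*

*Proof.* If $\mathsf Q(s,s)\ge B(s,s)$, take $\beta(s)=1$. Otherwise take
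$$\beta(s)=\frac{1-B(s,s)}{1-\mathsf Q(s,s)}.$$
The numerator is at least $d(s)\ge R$, and the denominator exceeds it by at most $R$. So $\beta(s)\ge\frac12$. Now $\mathsf Q'(s,s)=B(s,s)$, and the off-diagonal entries of the row have lost total mass $B(s,s)-\mathsf Q(s,s)$. For $y\ne s$,
$$\mathsf Q'(s,y)\ge\mathsf Q(s,y)+\mathsf Q(s,s)-\mathsf P(s,s)\ge\mathsf P(s,y)-R.$$
The last step applies the TV constraint to the set $\{s,y\}$. Also $\mathsf Q'(s,y)\ge0$, so $\mathsf Q'\ge B$. □

**Lemma 9.2.** *For all $s,y$, we have $\mu_s|r-\bar r(y)\mathbf 1|\le(2S/R)\,\Phi\,\omega(s,y)$.*

*Proof.* The killed chain started at $s$ hits $z$ with probability $G(s,z)/G(z,z)$, which is at least $G(s,z)/(G\mathbf 1)(z)$. Counting only the visits from that time on gives $\mu_s\ge\mu_s(z)\mu_z$. It follows that
$$\omega(s,y)\ge\mu_s(z)\,\omega(z,y).$$

Let $w=G(r-\bar r(y)\mathbf 1)$, so that $w(z)=(G\mathbf 1)(z)\,(\bar r(z)-\bar r(y))$. Since $Gd=\mathbf 1$, we have $G\mathbf 1\le\mathbf 1/R$. By (2) and the symmetry of $\omega$,
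$$\mu_s(z)|w(z)|\le\frac{\Phi}{R}\,\mu_s(z)\,\omega(z,y)\le\frac{\Phi}{R}\,\omega(s,y).$$
Finally, $r-\bar r(y)\mathbf 1=w-Bw$ and $\mu_sB\le\mu_s$. The quantity in the lemma is therefore at most $2\mu_s|w|$. Summing the last display over $z$ finishes the proof. □

Take $\mathsf Q\in\mathcal P(R)$, with $\mathsf Q'$ as in Lemma 9.1. The two kernels have the same off-diagonal support, so $\mathsf Q$ is unichain. Its gain and bias satisfy
$$(I-\mathsf Q')h=\beta\,(r-g\mathbf 1),$$
where products of vectors are taken entrywise.

Let $s$ maximize $h$ and let $y$ minimize it. Put $\rho_z=\mu_z(\beta r)/\mu_z\beta$. The signs in Lemma 8.1 give $\rho_s\ge g\ge\rho_y$. Since $\beta\le\mathbf 1$, the same lemma gives
$$\omega(s,y)\,\mathbf{Sp}(h)\le(\mu_s\beta)(\rho_s-g)+(\mu_y\beta)(g-\rho_y)\le\rho_s-\rho_y.$$
Since $\beta\ge\frac12\mathbf 1$, Lemma 9.2 yields
$$
\begin{aligned}
\rho_s-\rho_y&\le2\mu_s|r-\bar r(y)\mathbf 1|+|\bar r(y)-\bar r(s)|+2\mu_y|r-\bar r(s)\mathbf 1|\\
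&\le(8S/R+1)\,\Phi\,\omega(s,y).
\end{aligned}
$$
Hence $\mathbf{Sp}(h)\le(9S/R)\Phi$. □

## 10. Proof of Theorem 4.4

### 10.1. Construction and the satisfiable case

Let $\varphi$ have $n$ variables, and fix the constants
$$\ell=6^{k^4},\qquad t=\ell+2k^2.$$
For $V\subseteq[n]$, a *$V$-cell* is a subset of $\{0,1\}^n$ obtained by fixing all coordinates in $V$. It is *good* if it satisfies every clause whose variables all lie in $V$. Let $\mathcal J_V$ be the family of unions of $V$-cells. Define
$$\mathcal J=\bigcup_{|V|\le t}\mathcal J_V,\qquad\bot=\emptyset,\qquad\top=\{0,1\}^n.$$
A tuple $(F;F_1,\dots,F_k)\in\mathcal J^{k+1}$ is a gate if either of the following holds:

- **(a)** The symmetric differences $F\triangle F_i$ are pairwise disjoint.
- **(b)** $F_1=\dots=F_k$, and some clause is violated by every point of $F\triangle F_1$.

There are at most $(n+1)^t2^{2^t}$ vertices. Each is stored by its relevant coordinates and its truth table. Testing either condition involves a bounded number of coordinates at a time, so the construction takes polynomial time. Property 3 follows from (a).

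If $x$ satisfies $\varphi$, give $F$ color $1$ exactly when $x\in F$. In a gate of type (a), the point $x$ belongs to at most one difference. In a gate of type (b), it belongs to none. This proves property 1.

### 10.2. Three lemmas

Fix a selector. Reachability refers to its directed graph.

**Lemma 10.1.** *Let $|V|\le t$ and $F,E\in\mathcal J_V$. Within $2^t$ steps, $F$ reaches some $F'\in\mathcal J_V$ such that $F'\triangle E$ consists of at most $k-1$ $V$-cells, all good.*

*Proof.* If $F\triangle E$ contains a cell $C$ that is not good, a gate of type (b) leads to $F\triangle C$. If it contains $k$ distinct cells $C_1,\dots,C_k$, then $(F;F\triangle C_1,\dots,F\triangle C_k)$ is a gate of type (a). In either case, the selected output has one fewer cell of disagreement with $E$. There are at most $2^t$ cells, so repeating this ends as claimed. □

**Lemma 10.2.** *Within $t(2^t+1)$ steps, every vertex reaches a vertex that depends on at most $k^2$ coordinates.*

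*Proof.* Suppose $F\in\mathcal J_V$ with $k^2<|V|\le t$. By Lemma 10.1 with $E=\emptyset$, we reach a vertex described by a set $A\subseteq\{0,1\}^V$ with $|A|\le k-1$.

Whenever two members of $A$ differ in exactly two coordinates, mark both coordinates. At most $(k-1)(k-2)$ coordinates are marked, so we can choose $k$ unmarked ones. For each chosen $j$, let $A^j$ be obtained by flipping coordinate $j$ in every member of $A$.

The sets $A^j$ are pairwise disjoint. Indeed, a common point of $A^j$ and $A^{j'}$ would give two members of $A$ that differ exactly at $j$ and $j'$. The $k$ sets $A\cup A^j$ are therefore the outputs of a gate of type (a) with head $A$.

The output $A\cup A^j$ does not depend on coordinate $j$. Whichever output is selected, we have removed a coordinate in at most $2^t+1$ steps. Repeat at most $t$ times. □

**Lemma 10.3.** *Let $\varphi$ be unsatisfiable. For every $W\subseteq[n]$ with $|W|\le\ell$, let $\sigma_W^1,\dots,\sigma_W^{k-1}\in\{0,1\}^W$ satisfy all clauses whose variables lie in $W$. Then there are sets $W_1,\dots,W_k$ such that, for all $i\ne i'$ and all $j,j'$, the assignments $\sigma^j_{W_i}$ and $\sigma^{j'}_{W_{i'}}$ disagree on a common variable.*

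*Proof.* Call a family of sets *$q$-rich* if every subset of $[n]$ of size at most $q$ is contained in one of its members. We use the following fact.

> Let $q\ge1$, let $\mathcal W$ be $6q$-rich, and let $|C|\le3$. If at most three subfamilies cover the members of $\mathcal W$ that contain $C$, then one of these subfamilies is $q$-rich.

Otherwise, choose for each subfamily a set of size at most $q$ contained in none of its members. The union of these sets and $C$ has size at most $3q+3\le6q$. Some member of $\mathcal W$ contains it, and that member belongs to none of the subfamilies. This is a contradiction.

Now take two $6q$-rich families $\mathcal W,\mathcal W'$ and two indices $j,j'$. For each variable $v$, the fact with $C=\{v\}$ gives a bit $x_v$ such that
$$\mathcal W_v=\{W\in\mathcal W: v\in W,\ \sigma_W^j(v)=x_v\}$$
is $q$-rich. The resulting assignment $x$ violates some clause. Let $C$ be its set of variables.

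For every $W\in\mathcal W'$ containing $C$, the assignment $\sigma_W^{j'}$ satisfies that clause, so it differs from $x$ somewhere on $C$. By the fact, there is $v\in C$ such that
$$\mathcal W'_v=\{W\in\mathcal W': v\in W,\ \sigma_W^{j'}(v)\ne x_v\}$$
is $q$-rich. On the pair of subfamilies $\mathcal W_v,\mathcal W'_v$, the assignments with indices $j$ and $j'$ always disagree at $v$.

Start with $k$ copies of the $\ell$-rich family of all sets of size at most $\ell$. Apply this refinement once for each $i<i'$ and each pair $j,j'$. There are at most $k^4$ refinements, and each divides the guaranteed richness by $6$. Later refinements preserve earlier disagreements. All final families are nonempty, so we may choose one $W_i$ from each. □

### 10.3. The unsatisfiable case

Take any two vertices. By Lemma 10.2, they reach vertices $F,E\in\mathcal J_U$ for some $U$ with $|U|\le2k^2$.

For each $W$ with $|W|\le\ell$, apply Lemma 10.1 with $V=U\cup W$. Within $2^t$ steps, $F$ reaches a vertex $F_W$ such that $F_W\triangle E$ consists of at most $k-1$ good cells. If some $F_W$ equals $E$, we are done.

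Otherwise, list the restrictions of these cells to $W$, repeating entries to obtain $k-1$ assignments. Lemma 10.3 gives $W_1,\dots,W_k$ for which the sets $F_{W_i}\triangle E$ are pairwise disjoint. Hence
$$(E;F_{W_1},\dots,F_{W_k})$$
is a gate of type (a). Its selected output is reachable from $E$ in one step and from $F$ within $2^t$ steps. Property 2 follows with $L=(t+1)(2^t+1)$. □

## 11. Proof of Theorem 4.1

**Lemma 11.1.** *Let $\mathsf Q$ be unichain with bias $h$, and let $V_T=\sum_{j<T}\mathsf Q^jr$.*

1. *$\mathbf{Sp}(V_T)\le2\,\mathbf{Sp}(h)$ for every $T$.*
2. *$\mathbf{Sp}(h)\le2\,t_{\rm mix}(\mathsf Q)$.*
3. *Suppose that for any two starting states there is a state which each hits within $T$ steps with probability at least $p$. Then $\mathbf{Sp}(h)\le2T/p$.*

*Proof.* Summing (1) gives $V_T=Tg\mathbf 1+h-\mathsf Q^Th$, which proves part 1. At $T=t_{\rm mix}$ we have $\mathbf{Sp}(\mathsf Q^Th)\le\frac12\mathbf{Sp}(h)$ and $\mathbf{Sp}(V_T)\le T$, which proves part 2.

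For part 3, let $s$ maximize $h$, let $y$ minimize it, and let $z$ be their common target. Let $\tau$ be the minimum of $T$ and the hitting time of $z$. Optional stopping in (1) gives $\mathbb E_s[h(s)-h(X_\tau)]\le T$. The integrand is nonnegative, so $p\,(h(s)-h(z))\le T$. In the same way, $p\,(h(z)-h(y))\le T$. Add the two inequalities. □

### 11.1. Construction

Apply Theorem 4.4 with $k=\Delta$. Choose a rational $\theta$ with
$$R_+/k<\theta\le\min\{R_-,1/k\}.$$
Order $\mathcal J$ cyclically, and write $F^+$ for the successor of $F$. Let $m$ be an even integer, chosen below. Each $F\in\mathcal J$ owns the following states.

- A **vertex state** $F$. It stays put with probability $1/2$, and otherwise moves to the root of its tree.
- A balanced binary **tree**. Each internal node moves to either child with probability $1/2$. The leaves are the gate states with head $F$ and the first state of the escape path.
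- One **gate state** for each gate $(F;F_1,\dots,F_k)$. It moves to each $F_i$ with probability $\theta$, counted with multiplicity, and otherwise stays put.
- An **escape path** of $m$ states. Each returns to $F$ with probability $1/2$ and otherwise advances. Advancing from the last state leads to $F^+$.

The reward is $1$ at the vertex state $\top$ and $0$ elsewhere. The branching is at most $k$.

Let $S_0$ be the number of states outside the escape paths, and let $D$ be the largest tree depth. Then $S_0$ is polynomial in the size of $\varphi$, and $D=O(\log S_0)$. Neither depends on $m$. Implied constants below depend only on $k$, $\theta$ and $R_+$.

Put
$$c=\min\{1/2-R_+,\ \theta-R_+/k\}>0.$$
Under any $\mathsf Q\in\mathcal P(R_+)$, each nominal transition out of a non-gate state has probability at least $c$. Each gate state retains mass at least $k\theta-R_+$ on its outputs, so some output has probability at least $c$.

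The escape paths therefore connect all vertex states. Every other state is reachable from a vertex state and leads back to one. Vertex states also have self-loops. Hence $\mathsf Q$ is irreducible and aperiodic.

### 11.2. Unsatisfiable formulas

Fix $\mathsf Q\in\mathcal P(R_+)$. At each gate, select an output that has probability at least $c$.

Using only transitions of probability at least $c$, any state reaches a vertex state within $D+2$ steps. Any edge of the selector graph can likewise be followed within $D+2$ steps. Put $T_1=(L+1)(D+2)$. By property 2 of Theorem 4.4, and by padding with self-loops, any two states $s,y$ have a vertex state $F$ with
$$\mathsf Q^{T_1}(s,F)\ge c^{T_1},\qquad \mathsf Q^{T_1}(y,F)\ge c^{T_1}.$$
Thus $\mathsf Q^{T_1}$ contracts TV distance by the factor $1-c^{T_1}$. By Lemma 11.1,
$$\tfrac12\mathbf{Sp}(h_{\mathsf Q})\le t_{\rm mix}(\mathsf Q)\le3T_1c^{-T_1}=S_0^{O(1)}. \tag{4}$$

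### 11.3. Satisfiable formulas

Use the coloring of Theorem 4.4, and give each state the color of its owner. At each gate with an output of the opposite color, move that output's mass $\theta$ to the self-loop. This defines a kernel $\mathsf Q\in\mathcal P(R_-)$.

Let $\mathsf Q_0$ be obtained from $\mathsf Q$ by redirecting the end of each escape path to its own vertex $F$. Both color classes are closed under $\mathsf Q_0$. So no reward is ever collected from $\bot$.

From any state of color $1$, the chain can move to a vertex state $F$ of color $1$, and then through the gate $(F;\top,F,\dots,F)$ to $\top$. This takes at most $T_0=2(D+2)$ transitions, each of probability at least $\theta$. Padding with the self-loop at $\top$ shows that $\mathsf Q_0^{T_0}(s,\top)\ge\theta^{T_0}$ for every state $s$ of color $1$. The expected $T$-step reward from $\top$ under $\mathsf Q_0$ is therefore at least $\theta^{T_0}(T-T_0)$.

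Starting from a vertex state, the chains $\mathsf Q$ and $\mathsf Q_0$ can be coupled until an escape path is completed. Within $T$ steps this has probability at most $T2^{-m}$. For $T=2^{m/2}$, their expected total rewards thus differ by at most $1$. Lemma 11.1 gives
$$\mathcal H(R_-)\ge\tfrac12\big(\theta^{T_0}(2^{m/2}-T_0)-2\big),\qquad \theta^{T_0}=S_0^{-O(1)}. \tag{5}$$

Finally, take $m=2S_0^C$ for a large integer constant $C$. Then $S_0^C\le S\le3S_0^{C+1}$, so the reduction is polynomial. For $C$ large enough in terms of $\alpha$, (4) gives the small case and (5) gives the large case. □

### 11.4. Proof of Corollary 4.3

Let $\theta^*$ be the least $\theta\ge0$ for which the graph of entries $\mathsf P(s,y)>\theta$ has two disjoint nonempty closed sets. It can be found by trying $0$ and each entry of $\mathsf P$.

If $R<\theta^*$, every kernel in $\mathcal P(R)$ retains all edges of nominal weight above $R$, and is therefore unichain. Conversely, move every off-diagonal entry of size at most $\theta^*$ to the diagonal. This costs at most $\Delta\theta^*$ per row and creates two disjoint closed sets. Hence $\theta^*\le R^*\le\Delta\theta^*$.

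For hardness, take $\theta=1/(2k)$ in the construction and omit the escape paths. If $\varphi$ is satisfiable, the kernel of Section 11.3 closes both color classes, so $R^*\le1/(2k)$. If it is unsatisfiable, Section 11.2 applies to every $R_+<1/2$, so $R^*\ge1/2$. □

## 12. Proof of Theorem 5.1

**Construction.** Let $\varphi$ have $N$ variables and clauses in total. We may assume that it has at least two clauses, each on three distinct variables. Let $m$ be odd.

A *switch* between two exits tosses $m$ fair coins, one per step, and takes the exit indicated by their majority. Its states record the number of tosses and the number of heads so far. It has $m(m+1)/2$ states.

There are two hubs, $a$ and $b$, and one state for each literal.

- Hub $a$ is the root of a balanced fair-coin tree with one leaf per variable. Each leaf is the entry of a switch between the two literals of that variable.
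- Hub $b$ is the root of such a tree with one leaf per clause. From each leaf, two nested switches lead to the negations of the clause's three literals.
- Each literal state is the entry of a switch between $a$ and $b$.

The reward is $1$ at $a$ and $0$ elsewhere. We have $m^2\le S=O(Nm^2)$. Let $D=O(\log N)$ be the larger tree depth. Every nominal path reaches a hub within $T_2=D+3m$ steps.

A ball of radius $R_+$ allows no new transitions. Its radius is also below the divergence of a point mass from a fair coin, which is $1$ for $\chi^2$ and $\log2$ for KL. So each side of each coin retains probability at least some $c=c(R_+)>0$. Every kernel in the ball thus has the nominal support and is irreducible.

**Unsatisfiable formulas.** Fix $\mathsf Q\in\mathcal P(R_+)$. For each variable, declare true a literal that its switch selects with probability at least $1/2$.

Some clause is false under this assignment, so all three of its negated literals are true. The switches of that clause select one of them, say $z$, with probability at least $1/3$. Both hubs therefore hit $z$ within $T_2$ steps with probability at least $c^D/3$.

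Every state reaches a hub within $T_2$ steps. Part 3 of Lemma 11.1 now gives
$$\mathcal H(R_+)\le12\,T_2\,c^{-D}=m\,N^{O(1)}. \tag{6}$$

**Satisfiable formulas.** Fix a satisfying assignment, and give each switch an intended exit. Variable switches aim at the true literal. Clause switches aim at the negation of a true literal of the clause. True literals aim at $a$, and false literals aim at $b$.

Put $R_-=S^{-1/4}$. In every switch, let each coin favor the intended exit with probability $(1+\sqrt{R_-})/2$. The $\chi^2$ divergence of each row is at most $R_-$, and hence so is its KL divergence. By Hoeffding's inequality, a switch misses its intended exit with probability at most $\xi=e^{-mR_-/2}$.

Until a switch misses, the chain started at $a$ returns to $a$ at least once every $T_2$ steps, and the chain started at $b$ never visits $a$. A miss within $T$ steps has probability at most $T\xi$. For $T=\lfloor\xi^{-1/2}\rfloor$, we obtain $V_T(a)\ge T/T_2-1$ and $V_T(b)\le1$. Part 1 of Lemma 11.1 gives
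$$\mathcal H(R_-)\ge\frac{\lfloor e^{mR_-/4}\rfloor}{2T_2}-1. \tag{7}$$

Take $m=2N^C+1$ for a large integer constant $C$. Then (6) is at most $m^2\le S$. Also $m\ge S^{0.49}$, so $mR_-\ge S^{0.24}$, and (7) exceeds $2^{S^{1/5}}$ for all sufficiently large instances. □
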